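\documentclass[aps,pre,reprint,amssymb]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath}

\begin{document}

\title{A short proof of the bang-bang envelope theorem for the averaged phase model of oscillators under an amplitude-modulated high-frequency force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the averaged phase model of limit cycle oscillators driven by a high-frequency carrier with a slow periodic envelope. Novi\v{c}enko and Ratas deduced from Pontryagin's maximum principle that, at fixed power and bounded amplitude, a bang-bang envelope gives the widest locking interval. We prove their theorem, for any fixed carrier and any continuous effective phase response curve, from one pointwise inequality and a shift of time. The same argument shows that an optimum exists. It also gives a necessary and sufficient condition for optimality, which requires maximizing a function of a single angle. An example shows that, when the carrier is varied as well, the harmonic carrier need not be the best. We illustrate the criterion on an exactly solvable response curve with two harmonics.
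\end{abstract}

\maketitle

\section{\label{sec_intro}Introduction}

A periodic force can impose its rhythm on any self-sustained oscillator whose natural frequency lies in a certain locking interval~\cite{pikovsky,kuramoto}. The wider this interval is, the larger the part of a heterogeneous population that follows the force. This matters in neurostimulation, where the coordinated reset technique acts on groups of neurons with periodic bursts of high-frequency current~\cite{tass}.

For weak forces, the widest locking interval has been sought under several constraints. Harada \emph{et al.}~\cite{harada} and Zlotnik and Li~\cite{zlotnik} fixed the power and used the calculus of variations to reduce the problem to the choice of one phase difference. Tanaka~\cite{tanaka} obtained global optima from H\"older's inequality, for a charge-balanced force with a constraint on one norm (area, power, or magnitude); see also Ref.~\cite{tanaka_epl}.

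Strong amplitude-modulated high-frequency (AMHF) forces became accessible through the phase reduction of Pyragas and Novi\v{c}enko~\cite{pyragas}. In this model Novi\v{c}enko and Ratas~\cite{novicenko} maximized the locking interval under two simultaneous constraints, on the power and on the peak amplitude. Their main theorem says that the force should be fully on where the difference of two shifted copies of the effective phase response curve (PRC) exceeds a threshold, and off where it is below the threshold. Their derivation, the only one we know of, introduces two auxiliary state variables, two adjoint variables and a Hamiltonian, and then applies Pontryagin's maximum principle. It presupposes that an optimum exists, and some nonoptimal envelopes also satisfy the resulting conditions.

Here we give a proof that needs no control theory and takes no derivatives. A single chain of inequalities, Eq.~\eqref{chain}, compares an arbitrary envelope with an explicit bang-bang one. It yields the switching rule, the optimal amplitude, existence and sufficiency together. The ingredients have precedents. The pointwise inequality is the one behind the Neyman--Pearson lemma~\cite{neyman} and the bathtub principle~\cite{lieb}, and we prove it where it is used. Maximization over the phase difference appears in Refs.~\cite{harada,zlotnik}. The closest work in method is Tanaka's~\cite{tanaka}, which also uses a sharp inequality in place of variations. His bounded, charge-balanced problem is equivalent to the special case of ours in which the envelope power is half its largest possible value.

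Section~\ref{sec_model} sets up the phase model. Section~\ref{sec_opt} contains the proof, followed by the symmetric case and a correction concerning the choice of the carrier. An example is solved in Sec.~\ref{sec_demo}, and Sec.~\ref{sec_concl} concludes.

\section{\label{sec_model}Phase model and locking interval of oscillators under the AMHF force}

Consider a system with a stable limit cycle of frequency $\Omega_0$, forced through its first variable:
\begin{equation}
\dot{\mathbf{x}}=\mathbf{f}(\mathbf{x})+\mathbf{e}_1K\psi(\Omega t)\varphi(\omega t).
\label{system}
\end{equation}
The envelope $\psi\in[0,1]$ and the carrier $\varphi\in[-1,1]$ are measurable $2\pi$-periodic functions with essential supremum $1$, and $\langle\varphi\rangle=0$. Angle brackets denote the mean over a period, and functions that agree almost everywhere are identified.

For $\omega\gg\Omega$ and small $A=K/\omega$, the phase of the oscillator obeys, to order $A^2$~\cite{pyragas},
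\begin{equation}
\dot\vartheta=1+\tfrac12\langle\Phi^2\rangle A^2z_{\mathrm{eff}}(\vartheta)\psi^2(\Omega t).
\label{phase}
\end{equation}
Here $\Phi$ is the antiderivative of $\varphi$ with zero mean. The effective PRC $z_{\mathrm{eff}}$ is the scalar product of the infinitesimal PRC with $\partial^2\mathbf{f}/\partial x_1^2$ on the cycle. Only $\psi^2$ enters, so nothing was lost by taking $\psi\ge0$.

Let $I_0$ be the largest permitted value of $K$. We merge the amplitude and the envelope into one unknown,
\begin{equation}
u=(K\psi/I_0)^2,
\end{equation}
from which they are recovered by $K=I_0(\operatorname{ess\,sup}u)^{1/2}$ and $\psi=I_0u^{1/2}/K$.

In a smooth family of oscillators with $\Omega_0=\Omega+O(A^2)$, all members have, to leading order, the same $2\pi$-periodic rescaled PRC $z(s)=z_{\mathrm{eff}}(s/\Omega_0)$. Writing Eq.~\eqref{phase} for $\phi=\Omega_0\vartheta-\Omega t$ and averaging over the envelope phase $\tau=\Omega t$ gives
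\begin{equation}
\dot\phi=\Omega_0-\Omega+\frac{\Omega I_0^2}{2\omega^2}\langle\Phi^2\rangle H_u(\phi),
\label{averaged}
\end{equation}
where
\begin{equation}
H_u(\chi)=\frac1{2\pi}\int_0^{2\pi}z(\chi+\tau)u(\tau)\,\mathrm{d}\tau .
\label{H}
\end{equation}
As in Ref.~\cite{novicenko}, the optimization problem is posed for the averaged model~\eqref{averaged}. Everything below is exact within this model, and we assume only that $z$ is continuous.

An oscillator is locked when the right-hand side of Eq.~\eqref{averaged} has a zero. Since $H_u$ is continuous, the locked frequencies $\Omega_0$ fill an interval of length
\begin{equation}
\Delta\Omega=\frac{\Omega I_0^2}{2\omega^2}\langle\Phi^2\rangle R(u),\quad R(u)=\max H_u-\min H_u .
\label{width}
\end{equation}
Two operations preserve $R$. The shift $u(\tau)\to u(\tau-x)$ replaces $H_u(\chi)$ by $H_u(\chi+x)$. The inversion $u\to1-u$ of Ref.~\cite{novicenko} replaces $H_u$ by $\langle z\rangle-H_u$.

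\section{\label{sec_opt}Optimal envelope}

We fix the two frequencies, the carrier and the power, whose high-frequency value is $P=K^2\langle\psi^2\rangle\langle\varphi^2\rangle$. The task is to choose $K\le I_0$ and $\psi$ so that $\Delta\Omega$ is largest. Equivalently, we maximize $R(u)$ over the \emph{admissible} functions, defined by
\begin{equation}
0\le u\le1,\qquad\langle u\rangle=p\equiv\frac{P}{I_0^2\langle\varphi^2\rangle}.
\label{admissible}
\end{equation}
We take $0<p<1$, since otherwise there is nothing to choose.

For each angle $\chi$ put $g_\chi(\tau)=z(\chi+\tau)-z(\tau)$. By Eq.~\eqref{H},
\begin{equation}
\langle g_\chi u\rangle=H_u(\chi)-H_u(0)\le R(u),
\label{gap}
\end{equation}
with equality exactly when $H_u$ is largest at $\chi$ and smallest at $0$.

Let $u_\chi$ equal $1$ on a fraction $p$ of the period on which $g_\chi$ is highest, and $0$ elsewhere. In detail, let $C_\chi$ be the least number such that $g_\chi>C_\chi$ on at most a fraction $p$ of the period. Then $g_\chi\ge C_\chi$ on at least that fraction. We set $u_\chi=1$ where $g_\chi>C_\chi$, and on as much of the level set $g_\chi=C_\chi$, taken from left to right, as makes $\langle u_\chi\rangle=p$. Define
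\begin{equation}
F(\chi)=\langle g_\chi u_\chi\rangle .
\label{F}
\end{equation}
Every admissible $u$ has the same mean as $u_\chi$, so
\begin{equation}
F(\chi)-\langle g_\chi u\rangle=\big\langle(g_\chi-C_\chi)(u_\chi-u)\big\rangle\ge0 .
\label{key}
\end{equation}
The inequality holds pointwise, because $u_\chi=1\ge u$ where the first factor is positive and $u_\chi=0\le u$ where it is negative. Thus $F(\chi)=\max_u\langle g_\chi u\rangle$, which implies $|F(\chi)-F(\chi')|\le\max|g_\chi-g_{\chi'}|$. So $F$ is continuous and periodic, and has a maximum point $\chi^*$.

Now take any admissible $u$. Shift it so that $H_u$ is smallest at $0$, and let $\chi^+$ be a point where $H_u$ is largest. Equations~\eqref{gap} and~\eqref{key} give
\begin{equation}
R(u)=\langle g_{\chi^+}u\rangle\le F(\chi^+)\le F(\chi^*)\le R(u_{\chi^*}).
\label{chain}
\end{equation}
The theorem can be read off this chain.

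\medskip
\noindent\textbf{Theorem.} \emph{Let $z$ be continuous and $2\pi$-periodic, let the carrier be fixed, and let $0<p<1$.}

\emph{(i) The maximum of $R$ over the admissible functions equals $\max F$. It is attained by the bang-bang envelope $\psi^*=u_{\chi^*}$ with the largest permitted amplitude, $A^*=I_0/\omega$.}

\emph{(ii) Let $u$ be optimal, with its shift and $\chi^+$ chosen so that}
\begin{equation}
\min H_u=H_u(0),\qquad\max H_u=H_u(\chi^+).
\label{extrema}
\end{equation}
\emph{Then $\chi^+$ maximizes $F$ and, with $C=C_{\chi^+}$, almost everywhere}
\begin{equation}
u(\tau)=
\begin{cases}
1&\text{if }z(\chi^++\tau)-z(\tau)>C,\\
0&\text{if }z(\chi^++\tau)-z(\tau)<C.
\end{cases}
\label{rule}
\end{equation}

\emph{(iii) Conversely, if $\chi^+$ maximizes $F$, then every admissible $u$ obeying Eq.~\eqref{rule} with $C=C_{\chi^+}$ is optimal and satisfies Eq.~\eqref{extrema}.}

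\medskip
\noindent\emph{Proof.} (i) The two ends of Eq.~\eqref{chain} show that $u_{\chi^*}$ is optimal. For an optimal $u$ the ends coincide, so the whole chain consists of equalities and $\max R=\max F$. Since $u_{\chi^*}$ takes only the values $0$ and $1$ and has positive mean, $K=I_0$ and $\psi=u_{\chi^*}$.

(ii) These equalities give $F(\chi^+)=\max F$. They also force the nonnegative integrand in Eq.~\eqref{key}, with $\chi=\chi^+$, to vanish almost everywhere. This is Eq.~\eqref{rule}.

(iii) Here that integrand vanishes, so $R(u)\ge\langle g_{\chi^+}u\rangle=F(\chi^+)=\max R$. Hence $u$ is optimal, and equality holds in Eq.~\eqref{gap}.\hfill$\square$

\medskip
Equations~\eqref{rule}, \eqref{extrema} and~\eqref{admissible} are the conditions (18)--(20) of Ref.~\cite{novicenko}. Together with $A^*=I_0/\omega$ they form its main result. In that work the constants $\chi^+$ and $C$ are found by scanning both, testing Eq.~\eqref{extrema}, and discarding the nonoptimal solutions that remain. By part (iii), it is enough to maximize $F$. The value $F(\chi)$ is found by sorting the values of $g_\chi$ and integrating over the top fraction $p$.

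The inversion symmetry of the optimum follows at once. The map $u\to1-u$ preserves $R$ and is a bijection between the admissible functions for $p$ and for $1-p$, so it carries optima to optima. Since $g_{2\pi-\chi}(\tau)=-g_\chi(\tau-\chi)$, the shifted inverse $1-u(\tau-\chi^+)$ obeys Eqs.~\eqref{extrema} and~\eqref{rule} with the constants $2\pi-\chi^+$ and $-C$. In particular, any locking interval obtained with $p>1/2$ can be matched in length at lower power.

As in Ref.~\cite{novicenko}, the rule~\eqref{rule} does not specify $u$ on the level set $g_{\chi^+}=C$. If $z$ is real analytic, as it is for an analytic vector field, and is not constant, then this set is finite in each period. In that case \emph{every} optimum consists of finitely many rectangular pulses of full amplitude per period. To see this, choose $\chi$ with $g_\chi\not\equiv0$. This function has zero mean, so it is not constant, and Eq.~\eqref{key} with $u\equiv p$ gives $F(\chi)>0$. Hence $F(\chi^+)>0$ and $g_{\chi^+}\not\equiv0$. So $g_{\chi^+}$ is a nonconstant analytic function, and it equals $C$ only finitely often in a period.

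For merely continuous $z$ there may be optima other than the bang-bang ones. Suppose that $z$ stays at its maximum on one interval of length $\ell>2\pi p$ and at its minimum on another. Then a pulse $u$ of length $\ell$ and height $2\pi p/\ell<1$ attains the obvious upper bound $R\le p(\max z-\min z)$.

\subsection{The case of an antiperiodic effective PRC}

Suppose that $z(\tau+d)=-z(\tau)$ for some $d$. Then $H_u(\chi+d)=-H_u(\chi)$, so a minimum of $H_u$ at $0$ comes with a maximum at $d$. We may therefore always take $\chi^+=d$ and $g_{\chi^+}=-2z$: up to a shift, the force is on where $z$ is lowest.

This covers both analytical examples of Ref.~\cite{novicenko}. For $z=\sin\tau$ we have $d=\pi$. The optimum is one pulse of length $2\pi p$ centered at $3\pi/2$, with $C=2\cos\pi p$ and
\begin{equation}
\max R=\frac1{2\pi}\int_{-\pi p}^{\pi p}2\cos s\,\mathrm{d}s=\frac2\pi\sin\pi p .
\label{sine}
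\end{equation}
For the Stuart--Landau oscillator, $z=2\sin2\tau$~\cite{pyragas} and $d=\pi/2$. The optimum consists of two pulses of length $\pi p$, half a period apart.

\subsection{The choice of the carrier}

Reference~\cite{novicenko} adopts the harmonic carrier from Ref.~\cite{pyragas}. Our theorem holds for every carrier, so it includes this choice. To see in what sense the choice is optimal, let $c_k$ be the Fourier coefficients of $\varphi$. By Parseval's identity,
\begin{equation}
\langle\Phi^2\rangle=\sum_{k\ne0}\frac{|c_k|^2}{k^2}\le\sum_{k\ne0}|c_k|^2=\langle\varphi^2\rangle ,
\end{equation}
with equality only for $\varphi=\sin(s+\beta)$. This is Wirtinger's inequality. Thus replacing $\varphi$ by a sine and $K$ by $K(2\langle\varphi^2\rangle)^{1/2}$ keeps the power and does not decrease $\Delta\Omega$. When $\langle\varphi^2\rangle\le1/2$ the replacement also respects the bound $K\le I_0$, so the sine is optimal among such carriers.

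It need not be optimal among all carriers, contrary to the argument in Ref.~\cite{novicenko} that the carrier and the envelope can be optimized separately. Take $z=\sin\tau$ and $P=I_0^2/4$. The sine carrier has $\langle\Phi^2\rangle=1/2$ and $p=1/2$. The square carrier $\operatorname{sgn}(\sin s)$ has $\langle\Phi^2\rangle=\pi^2/12$ and $p=1/4$. By Eq.~\eqref{sine}, the corresponding values of $\langle\Phi^2\rangle\max R$ are
\begin{equation}
\frac1\pi\approx0.318\qquad\text{and}\qquad\frac{\pi\sqrt2}{12}\approx0.370 .
\end{equation}
At the same power and peak amplitude, the square carrier gives a locking interval about $16\%$ wider. We do not determine the best carrier here. Whichever carrier is used, the theorem supplies its optimal envelope.

\section{\label{sec_demo}Analytical demonstration on a PRC with two harmonics}

For the FitzHugh--Nagumo neuron, Ref.~\cite{novicenko} reports numerically a change from one optimal pulse to two, as well as nonoptimal solutions of the necessary conditions. Both effects can be seen exactly for
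\begin{equation}
z(\tau)=\sin\tau+b\sin2\tau,\qquad b>0,\qquad p=1/2 .
\end{equation}
At this power, inversion gives $F(2\pi-\chi)=F(\chi)$. Since $F(0)=0$, it suffices to consider $0<\chi\le\pi$. With $\theta=\tau+\chi/2$ and $r=4b\cos(\chi/2)\ge0$,
\begin{equation}
g_\chi=\sin(\chi/2)\,(2\cos\theta+r\cos2\theta).
\end{equation}
This is a convex function of $\cos\theta$. Hence $u_\chi$ vanishes exactly on an interval $[c-\pi/4,c+\pi/4]\subset[0,\pi]$ of values of $\theta$ and on its mirror image. Put $y=-\sqrt2\cos c\in[-1,1]$. Evaluating $\langle g_\chi u\rangle=-\langle g_\chi(1-u)\rangle$ for envelopes of this form, we obtain
\begin{align}
\pi F(\chi)&=\sin(\chi/2)\max_{|y|\le1}\left[2y+r(1-y^2)\right]\nonumber\\
&=\sin(\chi/2)\times
\begin{cases}
2,&r\le1,\\
r+1/r,&r>1.
\end{cases}
\end{align}
On the first branch $y=1$ and the envelope has one pulse. On the second $y=1/r$ and it has two.

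The best value on the first branch is $F(\pi)=2/\pi$. Since $\sin^2(\chi/2)=1-r^2/(16b^2)$, the second branch exceeds this value exactly when
\begin{equation}
4b>\frac{r(r^2+1)}{r^2-1}
\end{equation}
for some $r>1$. The right-hand side is smallest at $r^2=2+\sqrt5$. The optimum therefore has one pulse for $b<b_c$ and two for $b>b_c$, where
\begin{equation}
b_c=\frac14\left(\frac{1+\sqrt5}{2}\right)^{5/2}\approx0.83 .
\end{equation}

The single pulse $u_\pi$ occupies $\pi<\tau<2\pi$ and has $H_{u_\pi}(\chi)=-(\cos\chi)/\pi$ for every $b$. It thus satisfies Eqs.~\eqref{admissible}, \eqref{extrema} and~\eqref{rule}, with $\chi^+=\pi$ and $C=0$, even when $b>b_c$. The requirement that $\chi^+$ maximize $F$ is what excludes it. The weak-force problem shows a similar competition between the phase difference $\pi$ and other solutions~\cite{harada,zlotnik}.

\section{\label{sec_concl}Conclusions}

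We have given an elementary proof of the envelope theorem of Novi\v{c}enko and Ratas in the averaged phase model, for any fixed carrier and any continuous effective PRC. Once the distance between the two extreme locking phases is fixed, the quantity to be maximized is linear in the squared envelope, and the power is best spent where its coefficient is highest. Maximizing over that distance then gives a global optimum and identifies all the others. For a nonconstant analytic PRC, every optimum is a train of finitely many full-amplitude pulses per period. The bound on the amplitude couples the carrier to the envelope, so nonharmonic carriers deserve consideration when the peak current is limited.

\begin{thebibliography}{99}

\bibitem{pikovsky} A. Pikovsky, M. Rosenblum, and J. Kurths, \emph{Synchronization: A Universal Concept in Nonlinear Sciences} (Cambridge University Press, Cambridge, 2001).

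\bibitem{kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).

\bibitem{tass} P. A. Tass, Prog. Theor. Phys. Suppl. \textbf{150}, 281 (2003).

\bibitem{harada} T. Harada, H.-A. Tanaka, M. J. Hankins, and I. Z. Kiss, Phys. Rev. Lett. \textbf{105}, 088301 (2010).

\bibitem{zlotnik} A. Zlotnik and J.-S. Li, \emph{Optimal asymptotic entrainment of phase-reduced oscillators}, arXiv:1104.2112 (2011).

\bibitem{tanaka} H.-A. Tanaka, J. Phys. A \textbf{47}, 402002 (2014); Physica D \textbf{288}, 1 (2014).

\bibitem{tanaka_epl} H.-A. Tanaka, I. Nishikawa, J. Kurths, Y. Chen, and I. Z. Kiss, EPL \textbf{111}, 50007 (2015).

\bibitem{pyragas} K. Pyragas and V. Novi\v{c}enko, Phys. Rev. E \textbf{92}, 012910 (2015).

\bibitem{novicenko} V. Novi\v{c}enko and I. Ratas, \emph{Optimal waveform for the entrainment of oscillators perturbed by an amplitude-modulated high-frequency force}, arXiv:1609.05762 (2016).

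\bibitem{neyman} J. Neyman and E. S. Pearson, Philos. Trans. R. Soc. London A \textbf{231}, 289 (1933).

\bibitem{lieb} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed. (American Mathematical Society, Providence, 2001), Theorem 1.14.

\end{thebibliography}

\end{document}
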